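# Approximating Convex Optimization Problems with Many Parameters: Tuning Kernel Weights in Polynomial Time for Every Fixed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat convex problems over the unit simplex whose objective depends linearly on arbitrarily many parameters. The main application is choosing the weights of $m$ kernels by validation, for a support vector machine in polytope distance form with $n$ training points and kernel diagonals bounded by one. For fixed $\gamma,\eta>0$, a randomized polynomial-time algorithm finds weights whose validation error is at most $1+\eta$ times the smallest $\gamma$-margin error of any weights. This holds for hold-out validation and for cross-validation with any number of folds. For hold-out validation and fixed $\eta$, the exponent of the running time is $O(1/\gamma^2)$, which is optimal under Gap-ETH. In contrast, for small fixed $\gamma$, large $n$ and $m\ge\log^3 n$, methods that see only validation scores and their derivatives need $m^{\Omega(\log n/\gamma^4)}$ training runs.

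## 1 Introduction

Giesen, Jaggi and Laue [9] showed how to follow an approximate solution of a convex problem over the unit simplex while one parameter varies. One purpose of such a path is to select the parameter by cross-validation with a global guarantee, and they applied it to combinations of two kernels. For more kernels they suggested varying one weight at a time, without a guarantee [9, Section 4.3]. The difficulty is that validation loss is not convex in the weights, while a grid has size exponential in their number.

We give a global guarantee for any number of kernels. As in [9], the support vector machine (SVM) is a polytope distance problem. We scale the kernels, including any regularization term, to have diagonal entries at most one. A validation point is an *error* if its signed score is at most zero, and a *$\gamma$-margin error* if its score is below $\gamma$. Section 4.1 has the precise definitions. The results have four aspects.

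(1) *Generality.* With bounded curvature and optimal values bounded away from zero, the number of approximate solutions needed has a bound independent of the number of parameters.

(2) *Efficiency.* For every fixed margin, kernel weights can be tuned globally in polynomial time.

(3) *Optimality.* For hold-out validation, the exponent has the best possible order under the Gap Exponential Time Hypothesis (Gap-ETH).

(4) *Separation.* Methods that treat training as a black box need superpolynomially many training runs.

We now make these statements quantitative.

*Generality:* Suppose the curvature is at most $C$ and the objective is at least $\rho>0$. Then $n^{O(1+C/(\rho\varepsilon))}$ vectors contain an $\varepsilon$-approximation for every parameter value (Theorem 4). The exponent must grow as $1/\varepsilon$ (Theorem 6).

*Efficiency:* For hold-out validation we find weights with at most $1+\eta$ times as many errors as any weights have $\gamma$-margin errors. The algorithm is randomized and takes time
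$$n^{O(1/\gamma^2)}\,m^{O(\log(2/\eta)/\gamma^2)}$$
times a fixed polynomial in the input length (Theorem 12). For convex losses such as the average hinge loss of the scores, additive error $\varepsilon$ is achieved deterministically with $n^{O(1/\varepsilon^2)}$ linear programs (Theorem 11). With $r$-fold cross-validation, the exponent of $n$ grows by a factor $\min\{r,1/\gamma\}$ or $\min\{r,1/\varepsilon\}$, respectively. Leave-one-out validation is therefore included.

*Optimality:* Under Gap-ETH, time $(n+m)^{\Omega(1/\gamma^2)}$ is necessary for small $\gamma$. This holds even for a single validation point that some weights classify with margin $\gamma$ (Theorem 14).

*Separation:* Grid search, random search, Bayesian optimization and gradient descent on a validation loss observe only scores and their derivatives. For one validation point, small fixed $\gamma$, large $n$ and $m\ge\log_2^3n$, the optimal number of training runs with this access is $m^{\Theta(\log n/\gamma^4)}$ (Theorem 15). No complexity assumption is needed.

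**Related Work.** The one-parameter bounds of [9] were sharpened in [10]. Guarantees on validation error along a regularization path appear in [18, 21]. The closest work on several parameters is by Blechschmidt, Giesen and Laue [4], whose bounds are products of one-parameter path complexities and hence exponential in $m$. The recent general algorithm of Nemesch et al. [19] also fixes the number of parameters.

Convex formulations of kernel learning [13] optimize a training criterion, and gradient and bilevel methods [3, 6] come without a polynomial-time global guarantee. Recent studies of data-driven tuning address sample complexity for several hyperparameters [14] and computational questions, including tuning by enumeration of Lasso paths [20]. We know of no earlier polynomial-time approximation scheme for the present problem with unbounded $m$.

Several ingredients are borrowed. Lemma 2 is the known Frank–Wolfe gap bound [7, 11], and the linearity behind Definition 3 is used for one parameter in [9, Corollary 5]. Enumerating sparse vectors is familiar from equilibrium computation [2, 16]. The random guessing in Section 4.4 follows Diakonikolas, Kane and Manurangsi [8]. Encoding cliques by quadratic forms on a simplex goes back to Motzkin and Straus [17].

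## 2 Clarkson's Framework

Let $S_n$ be the unit simplex, with vertices $e_1,\dots,e_n$ and $n\ge2$. Let $f$ be convex, continuously differentiable and non-negative on $S_n$. Clarkson [7] measures the quality of $x\in S_n$ by the gap
$$g(x):=x^T\nabla f(x)-\min_i(\nabla f(x))_i .$$
Convexity gives $f(x)-\min_{S_n}f\le g(x)$, and $x$ is optimal exactly when $g(x)=0$.

**Definition 1** *A point $x\in S_n$ is an* $\varepsilon$-approximation *if $g(x)\le\varepsilon f(x)$. The function $f$ has* curvature at most $C$ *if, for all $x,y\in S_n$ and $\alpha\in[0,1]$,*
$$f(x+\alpha(y-x))\le f(x)+\alpha\nabla f(x)^T(y-x)+\alpha^2C .$$

We need a list of candidate solutions that does not depend on $f$. For an integer $s\ge3$ put
$$X_s:=\Big\{\frac{2}{t(t+1)}\sum_{j=1}^t j\,e_{i_j}\ :\ 1\le t<2s,\ \ i_1,\dots,i_t\in[n]\Big\}.$$
This set has at most $n^{2s}$ elements.

**Lemma 2** *If $f$ has curvature at most $C$, then some $x\in X_s$ satisfies $g(x)\le6C/s$.*

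*Proof:* Start at any $x_0\in S_n$. Set $x_{t+1}=x_t+\alpha_t(e_i-x_t)$, where $\alpha_t=2/(t+2)$ and $i$ minimizes $(\nabla f(x_t))_i$. Then $x_t\in X_s$ for $1\le t<2s$. The errors $\Delta_t=f(x_t)-\min f$ satisfy
$$\Delta_{t+1}\le\Delta_t-\alpha_tg(x_t)+\alpha_t^2C. \tag{1}$$
Since $g(x_t)\ge\Delta_t$, induction gives $\Delta_t\le4C/(t+2)$ for $t\ge1$.

Sum (1) over $t=s-2,\dots,2s-3$. In this range $1/s\le\alpha_t\le2/s$, so $\sum\alpha_t\ge1$ and
$$\sum\alpha_tg(x_t)\le\frac{4C}{s}+\frac{2C}{s}\sum\alpha_t\le\frac{6C}{s}\sum\alpha_t .$$
One of these iterates has the required gap. □

## 3 Optimizing Functions with Many Parameters

Let $\Lambda\subseteq\mathbb R^m$ be compact and convex. Consider the problems
$$\min_{x\in S_n}\ f_\lambda(x):=\sum_{v=1}^m\lambda_vf^{(v)}(x),\qquad\lambda\in\Lambda. \tag{2}$$
The $f^{(v)}$ are continuously differentiable. Every $f_\lambda$ is assumed to be as in Section 2, with curvature at most $C$. Write $g_\lambda$ for its gap.

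**Definition 3** *The* cell *of $x\in S_n$ at accuracy $\delta$ is*
$$P_\delta(x):=\{\lambda\in\Lambda:\ x^T\nabla f_\lambda(x)-(\nabla f_\lambda(x))_i\le\delta\ \text{ for all }i\in[n]\}.$$
*The* $\varepsilon$-approximation complexity *of Problem 2 is the least number of convex sets that cover $\Lambda$ and on each of which a single point is an $\varepsilon$-approximation.*

A cell consists of the parameters with $g_\lambda(x)\le\delta$. It is cut out of $\Lambda$ by $n$ inequalities that are linear in $\lambda$.

**Theorem 4** *For $s\ge\max\{3,6C/\delta\}$, the cells $P_\delta(x)$ with $x\in X_s$ cover $\Lambda$. If $f_\lambda\ge\rho>0$ on $S_n$ for all $\lambda\in\Lambda$, then the $\varepsilon$-approximation complexity is $n^{O(1+C/(\rho\varepsilon))}$, for every $m$.*

*Proof:* Apply Lemma 2 to each $f_\lambda$. For the second statement take $\delta=\rho\varepsilon$. □

### 3.1 Lower Bound

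The following count is used again in Section 5.2.

**Lemma 5** *Fix $s$ disjoint rows of $p$ indices each. Let $T$ contain one uniformly random index from each row, chosen independently. For any probability vector $y$, the probability that at least $s/2$ indices $v\in T$ have $y_v\ge1/(2s)$ is at most $(16/p)^{s/2}$.*

*Proof:* At most $2s$ indices have $y_v\ge1/(2s)$. They form at most $2^{2s}$ subsets. Each subset of size at least $s/2$ lies in $T$ with probability at most $p^{-s/2}$. □

**Theorem 6** *For $0<\varepsilon\le1/24$ and $n\ge1/\varepsilon$, there is an instance with $m=n$, $C=2$ and $\rho=1$ whose $\varepsilon$-approximation complexity is at least $(\varepsilon n)^{\lfloor1/(24\varepsilon)\rfloor/2}$.*

*Proof:* Take $\Lambda=S_n$ and $f^{(v)}(x)=1+\|x-e_v\|^2$. Then
$$f_\lambda(x)=\|x-\lambda\|^2+2-\|\lambda\|^2\in[1,3].$$
Let $s=\lfloor1/(24\varepsilon)\rfloor$ and $p=\lfloor n/s\rfloor\ge16\varepsilon n$. Let $\lambda$ be uniform on the random set $T$ of Lemma 5.

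An $\varepsilon$-approximation $x$ satisfies $\|x-\lambda\|^2\le3\varepsilon\le1/(8s)$. Hence at most $s/2$ indices of $T$ have $x_v<1/(2s)$. By Lemma 5, a fixed $x$ serves at most a fraction $(\varepsilon n)^{-s/2}$ of these parameters. □

### 3.2 Searching the Parameter Set

A cell need not be small, and a selection criterion can vary widely inside it. We therefore optimize over each cell.

**Corollary 7** *Let $F(\lambda,x)$ be continuous and convex in $\lambda$ for every fixed $x$. Suppose that $|F(\lambda,x)-F(\lambda,\hat x)|\le\varepsilon$ whenever $g_\lambda(x)\le\delta$ and $\hat x$ minimizes $f_\lambda$. By solving $n^{O(1+C/\delta)}$ convex programs, one finds $\lambda\in\Lambda$ with*
$$F(\lambda,\hat x)\le F(\lambda',\hat x')+2\varepsilon$$
*for all $\lambda'\in\Lambda$ and all minimizers $\hat x$ of $f_\lambda$ and $\hat x'$ of $f_{\lambda'}$.*

*Proof:* Minimize $F(\cdot,x)$ over each nonempty cell $P_\delta(x)$ of Theorem 4, and keep the best pair $(\lambda,x)$. Any $\lambda'$ lies in one of these cells, say $P_\delta(x')$. Therefore
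$$F(\lambda,\hat x)\le F(\lambda,x)+\varepsilon\le F(\lambda',x')+\varepsilon\le F(\lambda',\hat x')+2\varepsilon.\qquad\square$$

## 4 Application to Multiple Kernel Learning

We first describe the tuning problem. We then show that the validation scores are nearly linear on each of polynomially many polytopes, and derive the algorithms from this.

### 4.1 A Polytope Distance Problem with Many Kernels

The input consists of $m\ge2$ rational positive semi-definite matrices $K^{(1)},\dots,K^{(m)}$ with diagonal entries at most one. They are indexed by all data points, and the labels are multiplied into the entries. For $\lambda\in S_m$ let $K(\lambda)=\sum_v\lambda_vK^{(v)}$. Training on $n$ of the points means solving
$$\min_{x\in S_n}\ f_\lambda(x):=x^TK(\lambda)x, \tag{3}$$
where $x$ is extended by zeros on the other points. The curvature is at most $4$.

Problem 3 covers hard-margin and $\ell_2$-loss SVMs, without offset or with penalized offset [9, Section 4.2]. For the $\ell_2$-loss with regularization parameter $c$, one adds $1/c$ to the diagonals before scaling.

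**Definition 8** *Let $\hat x$ solve Problem 3. The* score *of a point $q$ outside the training set is $h_q(\lambda):=(K(\lambda)\hat x)_q$. For a set of validation points put*
$$\operatorname{err}(\lambda):=|\{q:h_q(\lambda)\le0\}|,\qquad
\mathrm{OPT}_\gamma:=\min_{\lambda\in S_m}|\{q:h_q(\lambda)<\gamma\}|.$$

The usual functional margin is the score divided by the optimal value $\rho$ of Problem 3. So if the unscaled kernels have largest diagonal entry $R$, functional margin $\gamma'$ corresponds to $\gamma=\gamma'\rho/R$. Ratios of this kind also govern the bound in [9, Theorem 9].

**Lemma 9** *For every $x\in S_n$,*
$$|(K(\lambda)x)_q-h_q(\lambda)|\le\sqrt{f_\lambda(x)-\min f_\lambda}.$$
*In particular, the score does not depend on the choice of $\hat x$.*

*Proof:* Write $K(\lambda)$ as the Gram matrix of vectors $\phi_i$ of norm at most one. Put $w=\sum x_i\phi_i$ and $\hat w=\sum\hat x_i\phi_i$. Optimality gives $\hat w^T(w-\hat w)\ge0$, so $\|w-\hat w\|^2\le\|w\|^2-\|\hat w\|^2$. Now apply Cauchy–Schwarz to $\phi_q^T(w-\hat w)$. □

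For rational $\lambda$, the scores can be computed exactly in polynomial time by convex quadratic programming [12].

### 4.2 Linearizing the Validation Scores

In *hold-out validation* there are $n$ training points and a separate validation set. In *$r$-fold cross-validation*, $n$ points are partitioned into $r\ge2$ nonempty folds, and each point is scored after training on the other folds. In both cases $h(\lambda)$ denotes the vector of scores. Put
$$\nu(\varepsilon):=\begin{cases}1/\varepsilon^2&\text{for hold-out validation,}\\ \min\{r,1/\varepsilon\}/\varepsilon^2&\text{for $r$-fold cross-validation.}\end{cases}$$
In the rest of Section 4, the numbers $\varepsilon,\gamma,\eta\in(0,1]$ are rational, and running times omit a fixed polynomial in the input length.

**Lemma 10** *In time $n^{O(\nu(\varepsilon))}$ one can list pairs $(P,\ell)$ with the following properties.*

*(i) The sets $P$ are rational polytopes, given by inequalities, and they cover $S_m$.*

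*(ii) Each component $\ell_q$ is a linear function of $\lambda$ with coefficients in $[-1,1]$.*

*(iii) $\|\ell(\lambda)-h(\lambda)\|_\infty\le\varepsilon$ for all $\lambda\in P$.*

*Proof:* Put $\delta=\varepsilon^2/4$ and $s=\lceil24/\delta\rceil$. For hold-out validation take $P=P_\delta(x)$ and $\ell_q(\lambda)=(K(\lambda)x)_q$, for each $x\in X_s$. Theorem 4 and Lemma 9 give the claim.

For cross-validation, let $f_\lambda$ and $P_\delta$ refer to training on all $n$ points. For $x\in X_s$, call a fold *heavy* if $x$ gives it weight more than $\varepsilon/3$. There are at most $\min\{r,3/\varepsilon\}$ heavy folds.

For each heavy fold $j$, choose a vector $x_j$ from the candidate list of the problem with that fold deleted. Let $P$ be the intersection of $P_\delta(x)$ with the cells of the $x_j$, each taken at accuracy $\delta$ in its own problem. Running through all choices gives $n^{O(\nu(\varepsilon))}$ polytopes, and they cover $S_m$ by Theorem 4.

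For any other fold $j$, obtain $x_j$ from $x$ by deleting that fold and renormalizing. For $q$ in fold $j$, heavy or not, define $\ell_q(\lambda)=(K(\lambda)x_j)_q$. Lemma 9 proves (iii) for the heavy folds.

Consider a fold $j$ of weight $\omega\le\varepsilon/3$, and write $x=(1-\omega)x_j+\omega y$ with $y\in S_n$. Then
$$x_j-x=\frac{\omega}{1-\omega}(x-y)=\omega(x_j-y).$$
For $\lambda\in P$, use the first expression in the linear term of $f_\lambda(x_j)-f_\lambda(x)$ and the second in the quadratic term. This gives
$$f_\lambda(x_j)\le f_\lambda(x)+\frac{\omega}{1-\omega}\,g_\lambda(x)+4\omega^2
\le\min f_\lambda+2\delta+4\omega^2\le\min f_\lambda+\varepsilon^2 .$$
Deleting a fold cannot decrease the optimal value. Hence $x_j$ is within $\varepsilon^2$ of optimal for its own problem, and Lemma 9 applies again. □

### 4.3 Convex Validation Losses

Let $\Psi$ be a convex function of the score vector that is $1$-Lipschitz in the maximum norm. Assume that its epigraph is given as a projection of a rational polyhedron. Examples are the average of the hinge losses $\max\{0,\gamma-h_q\}$, and the function $-\min_qh_q$.

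**Theorem 11** *In deterministic time $n^{O(\nu(\varepsilon))}$ one can find $\lambda\in S_m$ with*
$$\Psi(h(\lambda))\le\inf_{\lambda'\in S_m}\Psi(h(\lambda'))+\varepsilon.$$

*Proof:* Apply Lemma 10 with accuracy $\varepsilon/2$. For each pair $(P,\ell)$, minimize $\Psi(\ell(\lambda))$ over $P$ by linear programming, and return the best minimizer. The polytopes cover $S_m$, and on each of them the objective differs from $\Psi(h(\lambda))$ by at most $\varepsilon/2$. □

If $\mathrm{OPT}_\gamma=0$, then taking $\Psi(h)=-\min_qh_q$ and $\varepsilon=\gamma/2$ gives weights without any validation error.

### 4.4 The Number of Validation Errors

The number of errors is not convex even within one polytope. Algorithm 1 handles this by guessing points that the best weights classify with margin $\gamma$. Keeping the entropy $H(\lambda)=-\sum_v\lambda_v\ln\lambda_v$ large limits the number of guesses.

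**Algorithm 1** TuneKernelWeights$(\gamma,\eta)$

1. Set $M:=\lfloor32\gamma^{-2}\ln m\rfloor+1$.
2. For each pair $(P,\ell)$ of Lemma 10 with $\varepsilon=\gamma/4$, perform $\lceil(2/\eta)^M\rceil$ independent runs. A run starts with $Q:=P$ and repeats the following steps while $Q\ne\emptyset$.
   - (a) Find $\lambda\in Q$ with $H(\lambda)\ge\max_QH-\gamma^2/32$, and record it.
   - (b) Compute $h(\lambda)$. If there is no error, return $\lambda$.
   - (c) Choose $q$ uniformly among the errors, and set $Q:=\{\mu\in Q:\ell_q(\mu)\ge3\gamma/4\}$.
3. Return the recorded weights with the fewest errors.

Step (a) becomes a linear program once each term $-t\ln t$ is replaced by a rational concave piecewise linear approximation with error at most $\gamma^2/(64m)$.

**Theorem 12** *Algorithm 1 takes time $n^{O(\nu(\gamma))}m^{O(\log(2/\eta)/\gamma^2)}$. With probability at least $1/2$, its output satisfies*
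$$\operatorname{err}(\lambda)\le(1+\eta)\,\mathrm{OPT}_\gamma .$$

*Proof:* We first bound the length of a run. The point $q$ chosen in step (c) has $\ell_q(\lambda)\le\gamma/4$. Thus every $\mu$ that survives this step has $\|\mu-\lambda\|_1\ge\gamma/2$. Let $H^*$ be the maximum entropy on $Q$ before the step. Entropy is $1$-strongly concave on the simplex with respect to the $\ell_1$-norm, so
$$H^*\ge H\Big(\frac{\lambda+\mu}2\Big)\ge\frac{H(\lambda)+H(\mu)}2+\frac{\gamma^2}{32}.$$
Since $H(\lambda)\ge H^*-\gamma^2/32$, we get $H(\mu)\le H^*-\gamma^2/32$. Entropy lies in $[0,\ln m]$, so a run has at most $M$ iterations. This proves the time bound.

Let $\lambda^*$ attain $\mathrm{OPT}_\gamma$, and consider a pair with $\lambda^*\in P$. Call $q$ *safe* if $h_q(\lambda^*)\ge\gamma$. A safe point has $\ell_q(\lambda^*)\ge3\gamma/4$, so choosing it keeps $\lambda^*$ in $Q$.

Whenever $\operatorname{err}(\lambda)>(1+\eta)\mathrm{OPT}_\gamma$, step (c) chooses a safe point with conditional probability at least $\eta/(1+\eta)\ge\eta/2$. A run cannot make $M$ safe choices, because $Q$ would then still be nonempty. Hence each run records weights with the claimed guarantee with probability at least $(\eta/2)^M$. All runs for this pair fail with probability at most $1/e$. □

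## 5 Lower Bounds for Kernel Tuning

Both lower bounds use hold-out validation with one validation point $q$, and kernels of the form
$$K^{(v)}_{ij}=a_{iv}a_{jv}+b_i^Tb_j .$$
Here $a_{iv}>0$ for training points, $a_{qv}=0$, and the vectors $b_i$ do not depend on $v$. For $\lambda\in S_m$ and $x\in S_n$ define
$$Z:=\sum_v\lambda_v\sum_ix_ia_{iv},\qquad
\mu_v:=\frac{\lambda_v}{Z}\sum_ix_ia_{iv},\qquad
b:=\sum_ix_ib_i .$$
Then $\mu\in S_m$. We call
$$(K(\lambda)x)_i=Z\sum_v\mu_va_{iv}+b^Tb_i \tag{4}$$
the *price* of training point $i$. The condition $g_\lambda(x)=0$ says that $x$ is optimal exactly when every point in its support has minimum price. In that case the score is $b^Tb_q$.

### 5.1 Running Time

The reduction below turns a difference of order $1/k$ between prices into a difference of order $1/\sqrt k$ in the score. This square root produces the exponent $1/\gamma^2$.

**Lemma 13** *Given a graph $G=(V,E)$ and $k\ge16$, one can construct in time polynomial in $k|V|$ an instance of Problem 3 with $m=k|V|$, $n=m+k$ and one validation point, such that for $\gamma=1/(768\lceil\sqrt k\rceil)$:*

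*(i) If $G$ has a clique of size $k$, then some weights give score at least $\gamma$.*

*(ii) If all cliques of $G$ have size less than $k/2$, then all weights give score at most $-\gamma$.*

*Proof:* Let $U=[k]\times V$, and call the first component $j(u)$ of $u\in U$ its *group*. Two elements of $U$ are *compatible* if they are equal, or if they lie in different groups and their vertices are adjacent. Put $A_{uv}=0$ for compatible pairs and $A_{uv}=1$ otherwise.

The kernels are indexed by $v\in U$. The training points are the elements $u\in U$ and one *guard* for each group $j\in[k]$. With $b$-vectors in $\mathbb R^{k+1}$, set
$$\begin{aligned}
a_{uv}&=1+A_{uv}, & b_u&=(e_{j(u)},1),\\
a_{jv}&=1+\tfrac1k-\tfrac12\mathbf 1[j(v)=j], & b_j&=(0,1),
\end{aligned}$$
and $b_q=(1,\dots,1,-\tfrac{63}{128})/\lceil\sqrt k\rceil$.

All diagonal entries are at most $6$. The final instance consists of these kernels divided by $6$, which leaves the minimizers unchanged. We compute prices before the division. If an optimal $x$ puts total weight $\theta$ on $U$, the final score is
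$$\frac{\theta-63/128}{6\lceil\sqrt k\rceil}. \tag{5}$$

(i) Choose pairwise compatible $u_1,\dots,u_k$, one in each group, and let $\lambda$ be uniform on them. Put $\theta=(2k+1)/(4k+1)$. Let $x$ give weight $\theta/k$ to each $u_j$ and weight $(1-\theta)/k$ to each guard. For $v$ in the support of $\lambda$,
$$\sum_ix_ia_{iv}=\theta+(1-\theta)\Big(1+\frac1{2k}\Big)=2\theta .$$
Hence $Z=2\theta$ and $\mu=\lambda$. By (4), all guards and all $u_j$ have price $Z+\theta/k+1$, and no point has a smaller price. So $x$ is optimal. Since $\theta>1/2$, the score (5) is at least $\gamma$.

(ii) Let $\lambda$ be arbitrary and let $x$ be optimal. By (5), it suffices to show that $\theta\ge31/64$ forces a clique of size at least $k/2$. Assume $\theta\ge31/64$.

Jensen's inequality gives $f_\lambda(x)\ge Z^2+1$. The uniform distribution on the guards has value $(1+\frac1{2k})^2+1$. Thus $Z\le1+\frac1{2k}$, and $k\ge16$ yields $\theta/Z\ge15/32$.

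Let $y$ be the restriction of $x$ to $U$, divided by $\theta$. Write $y(j)$ and $\mu(j)$ for the masses of group $j$. The $y$-average of the prices is at most the price of every guard. By (4),
$$Z\,y^TA\mu+\theta\sum_jy(j)^2\le Z\Big(\frac1k-\frac12\max_j\mu(j)\Big). \tag{6}$$
Define three non-negative numbers
$$W=k\,y^TA\mu,\qquad X=k\sum_jy(j)^2-1,\qquad Y=k\max_j\mu(j)-1 .$$
Multiplying (6) by $k/Z$ gives $W+\frac{15}{32}(1+X)+\frac12(1+Y)\le1$. Therefore
$$W+\frac X4+\frac Y2\le\frac1{32}. \tag{7}$$

Since $X=k\sum_j(y(j)-1/k)^2$, at most $4kX$ groups have $y(j)<1/(2k)$. Since $Y=\sum_j(\max_{j'}\mu(j')-\mu(j))$, at most $2kY$ groups have $\mu(j)<1/(2k)$. Discard all these groups.

In each remaining group $j$, draw $u_j$ from $y$ and $v_j$ from $\mu$, conditioned on that group and independently. Count the ordered pairs $(j,j')$, including those with $j=j'$, for which $u_j$ and $v_{j'}$ are incompatible. Their expected number is at most $4k^2y^TA\mu=4kW$. Fix an outcome with at most that many pairs, and discard the group $j$ of every such pair.

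For a surviving group, compatibility forces $u_j=v_j$. The surviving $u_j$ are therefore pairwise compatible, and their vertices form a clique. By (7), the number of discarded groups is at most
$$k(4W+4X+2Y)\le16k\Big(W+\frac X4+\frac Y2\Big)\le\frac k2 .\qquad\square$$

We use the randomized form of Gap-ETH. It asserts that for some constants $\alpha,\alpha'>0$, no algorithm with running time $O(2^{\alpha N})$ distinguishes satisfiable 3-CNF formulas, with $N$ variables and $O(N)$ clauses, from those in which every assignment violates an $\alpha'$-fraction of the clauses.

Consider the problem of distinguishing clique number at least $k$ from clique number below $k/2$. It is NP-hard [1], and it is W[1]-hard with parameter $k$ [15]. Under Gap-ETH there is an $\alpha''>0$ such that, for every sufficiently large fixed even $k$, it cannot be solved in time $O(|V|^{\alpha''k})$ [5].

**Theorem 14** *Consider the task of finding weights with a positive score on one validation point, given that some weights have score at least $\gamma$.*

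*(i) Under Gap-ETH there is an $a>0$ such that, for every sufficiently small fixed $\gamma$, the task cannot be solved in time $O((n+m)^{a/\gamma^2})$.*

*(ii) Unless FPT = W[1], no deterministic algorithm solves it in time $F(\gamma)$ times a fixed polynomial, for any computable $F$.*

*(iii) Unless P = NP, no deterministic algorithm solves it in time polynomial in the input length and $1/\gamma$.*

*Proof:* Run the supposed algorithm on the instance of Lemma 13, stop it at its time bound, and compute the score of its output. The sign of the score distinguishes the two cases. For (i), let $k$ be the largest even square with $768\sqrt k\le1/\gamma$, so that $k=\Theta(1/\gamma^2)$. The three claims now follow from the three cited results. □

The theorem also holds for the $\ell_2$-loss with any fixed $c>0$. Repeat every training point $M=\lceil4/(c\gamma^2)\rceil$ times and add $1/c$ to the diagonals. In terms of the total weights $x$ of the copies, this adds $\|x\|^2/(cM)\le\gamma^2/4$ to the objective. By Lemma 9 the score moves by at most $\gamma/2$. Rescaling costs the constant factor $1+1/c$.

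### 5.2 Black-Box Tuning

A *black-box tuner* knows $n$, $m$ and $\gamma$, and queries weights adaptively. At a query $\lambda$ it learns the germ of the score function at $\lambda$, and hence the score and any derivatives that exist. It learns nothing else about the instance. Its task is that of Theorem 14, and it must succeed with probability at least $1/2$.

**Theorem 15** *Let $0<\gamma\le1/192$, let $n$ be sufficiently large in terms of $\gamma$, and let $m\ge\log_2^3n$. The optimal worst-case number of queries of a black-box tuner is $m^{\Theta(\log n/\gamma^4)}$, with absolute constants in the exponent.*

*Proof:* For the upper bound, let $\lambda^*$ have score at least $\gamma$, and put $\tau=\gamma^2/8$. Let $\lambda$ be the empirical distribution of $s=O(\tau^{-2}\log n)$ samples from $\lambda^*$. By Hoeffding's inequality, some outcome has all entries of $K(\lambda)-K(\lambda^*)$ at most $\tau$ in absolute value.

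A minimizer of $f_\lambda$ is then within $2\tau$ of optimal for $f_{\lambda^*}$. Lemma 9 gives $h_q(\lambda)\ge\gamma-\sqrt{2\tau}-\tau>0$. It therefore suffices to query the at most $m^s$ empirical distributions.

For the lower bound put
$$d=\lfloor(192\gamma)^{-4}\rfloor,\qquad L=\lfloor\log_2(n-1)\rfloor-d,\qquad s=dL,\qquad p=\lfloor m/s\rfloor .$$
For large $n$ we have $s=\Omega(\log n/\gamma^4)$ and $p\ge16\sqrt m$. Draw $T\subseteq[m]$ as in Lemma 5, identify it with $[L]\times[d]$, and let $\lambda^*$ be uniform on $T$. Define
$$D(\lambda):=\sum_{v\in T}|\lambda_v-1/s| .$$

For $\sigma\in\{\pm1\}^d$ and $\pi\in\{\pm1\}^L$, let $z\in\mathbb R^m$ have entry $\pi_l\sigma_j$ at $(l,j)\in T$ and zeros elsewhere. Put $\tilde z_v=z_v-z^T\lambda^*\in[-2,2]$.

For $\mu\in S_m$, let $y_1,\dots,y_L\in\mathbb R^d$ be the blocks of $\mu-\lambda^*$ on $T$. Choose $\sigma$ at random and then $\pi$ optimally. Khintchine's inequality $\mathbb E|\sigma^Ty|\ge\|y\|_2/\sqrt2$ [22] gives
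$$\max_z\tilde z^T\mu\ \ge\ \mathbb E\sum_l|\sigma^Ty_l|\ \ge\ \frac{D(\mu)}{\sqrt{2d}} . \tag{8}$$

Let $\beta=d^{-1/4}/32$. Take one special training point $0$ and one training point for each pair $(\sigma,\pi)$, repeating points of the second kind to reach $n$ in total. Set
$$a_{0v}=1,\quad b_0=(\beta,1),\qquad a_{zv}=1+\beta^2-\frac{\tilde z_v}{64},\quad b_z=(0,1),\qquad b_q=(1,-\beta/2).$$
Dividing the kernels by $3$ makes the diagonals at most one. The final score is $\beta(x_0-\frac12)/3$, where $x_0$ is the weight of the special point in an optimal solution. Prices are again computed before the division.

At $\lambda^*$, the solution with $x_0=1$ gives every point the price $2+\beta^2$. It is therefore optimal, and the score is $\beta/6\ge\gamma$.

Now let $D(\lambda)>1/4$, and let $x$ be optimal. All $a_{iv}$ of training points lie in $[61/64,67/64]$, so $\|\mu-\lambda\|_1\le6/61<1/8$. Thus $D(\mu)>1/8$, and (8) supplies a $z$ with
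$$\frac{\tilde z^T\mu}{64}>\frac1{512\sqrt{2d}}>\beta^2 .$$
By (4), this point has price below $Z+1$, whereas the special point has price at least $Z+1$. Hence $x_0=0$. The score therefore equals $-\beta/6$ throughout the relatively open set $\{D>1/4\}$, whatever $T$ is.

If $D(\lambda)\le1/4$, then at least $s/2$ indices $v\in T$ have $\lambda_v\ge1/(2s)$. For fixed $\lambda$, Lemma 5 bounds the probability of this event by $m^{-s/4}$.

Fix the coins of a tuner that makes at most $t$ queries, and answer every query with the constant germ $-\beta/6$. This determines at most $t+1$ weight vectors, including the output. The tuner can succeed only if one of them has $D\le1/4$. Averaging over the coins gives $(t+1)m^{-s/4}\ge1/2$. □

## 6 Conclusion

The guarantee that solution paths provide for two kernels extends to any number of kernels, in polynomial time for every fixed margin. For hold-out validation, the exponent is $\Theta(1/\gamma^2)$ under Gap-ETH, compared with $\Theta(\log n/\gamma^4)$ for black-box tuning in the range of Theorem 15.

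The constants are large, and we make no claim of practical speed. The margin is measured relative to the largest diagonal entry, so it is small when the training problem is poorly conditioned. For cross-validation with many folds we prove only the upper bound $O(1/\gamma^3)$ on the exponent, and leave its optimality open.
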